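# The Worst-Case Complexity of the Lasso Path at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mairal and Yu proved that the Lasso path with $p$ variables has $(3^p+1)/2$ linear segments in the worst case. We show that this rate requires very high numerical precision. For full-rank integer problems of norm at most $2^b$, with $b$ between $C\log p$ and $p$, the worst case lies between $2^{p+\Omega(b)}$ and $2^{p+O(b\log^2(2p/b))}$. It is therefore $2^{p+o(p)}$ exactly when $b=o(p)$, whereas $O(p)$ bits suffice to reach $(3^p+1)/2$. We also show that the rate $2^{p+o(p)}$ is attained by data whose entries are all $\pm1$.

## 1. Introduction

The Lasso (Tibshirani, 1996) is a standard way to fit a sparse linear model. Its solution is a piecewise linear function of the regularization parameter, and homotopy methods compute this function one segment after another (Osborne et al., 2000; Efron et al., 2004). Their cost is thus governed by the number of segments.

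Mairal and Yu (2012) showed that with $p$ variables this number is $(3^p+1)/2$ in the worst case. Later work has asked which assumptions reduce it. Gaussian perturbations of the design make it polynomial (Li and Singer, 2018; Sharma, 2026). The closest deterministic result is due to Dragović and Gajić (2024), who lower the bound for columns of equal norm, although their bound is still of order $3^p$. For linear complementarity problems, Murty (1978) and Fathi (1979) had earlier built lines crossing $2^p$ complementary cones. Their examples, like that of Mairal and Yu, involve numbers of exponentially different magnitudes. Counts, indicators and fixed-point measurements have a much smaller range, and we are not aware of a sharp worst-case analysis for such data.

Our first contribution is to locate the worst case as a function of the precision. Let $N(p,b)$ be the largest number of segments for full-rank integer data of norm at most $2^b$. We prove that
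$$2^{\,p+b/11}\;\le\; N(p,b)\;\le\;2^{\,p+Cb\log^2(2p/b)}\qquad\text{for } C\log p\le b\le p .$$
In particular, if the entries and the number of observations are polynomial in $p$, the bound $(3^p+1)/2$ improves to $2^{p+O(\log^3p)}$, and the base $2$ is optimal. Integer matrices with small entries can be exponentially ill-conditioned, so a condition number argument is not enough. We show instead that few sign patterns share a support unless the corresponding columns have many tiny singular values, and that such supports are rare.

Our second contribution concerns data with entries $\pm1$. With at most $n$ observations, where $n/p\to\infty$ and $\log n=o(p)$, we prove that the worst case is again $2^{p+o(p)}$.

Section 2 collects the facts we need. Section 3 treats integer data, and Section 4 binary data. Logarithms are in base $2$ unless a base is given, and all implied constants are absolute.

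## 2. Background on the Lasso

Given $y\in\mathbb R^n$ and $X=[x^1,\dots,x^p]\in\mathbb R^{n\times p}$, the Lasso is the problem
$$\min_{w\in\mathbb R^p}\ \tfrac12\|y-Xw\|_2^2+\lambda\|w\|_1,\qquad\lambda>0.\tag{1}$$
The *pattern* of $w$ is $\operatorname{sign}(w)\in\{-1,0,1\}^p$, and the *correlation* of variable $j$ is $x^{j\top}(y-Xw)$. We use the following classical characterization (see Mairal and Yu, 2012, Lemma 1).

**Lemma 1 (Optimality Conditions).** *A vector $w$ solves (1) if and only if the correlation of each variable $j$ equals $\lambda\operatorname{sign}(w_j)$ when $w_j\ne0$, and lies in $[-\lambda,\lambda]$ when $w_j=0$. If a solution has pattern $\eta$ and support $J$, and $X_J$ has independent columns, then*
$$w_J=(X_J^\top X_J)^{-1}(X_J^\top y-\lambda\eta_J).\tag{2}$$

A solution is *strict* if the correlations outside its support lie in $(-\lambda,\lambda)$. The problem is *regular* if, at every solution and for every $\lambda$, the columns with correlation $\pm\lambda$ are independent. This is the assumption of Mairal and Yu, and it holds whenever $X$ has full column rank. As in their paper, the part of the path where $w=0$ counts as one segment.

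**Lemma 2 (Counting Segments).** *The path of a regular problem is unique, continuous and piecewise linear. Its number of segments is at most the number of patterns on the path, and at most $(3^p+1)/2$. If $X$ has full column rank, it is at least the number of patterns of strict solutions.*

*Proof.* The first two sentences are proved by Mairal and Yu (2012, Lemma 2 and Proposition 1). By Lemma 1 and (2), the pattern of a strict solution persists for nearby values of $\lambda$. It remains to see that the pattern is constant in the interior of a segment. Otherwise, some affine coordinate would change sign there, and its correlation would jump between $\lambda$ and $-\lambda$, contradicting continuity. ∎

Multiplying $X$ or $y$ by a positive number does not change the number of segments. Fixed-point data can therefore be treated as integer data.

**Definition 1 (Size).** *A problem has size at most $b$ if $X$ and $y$ have integer entries, $\|X\|_F\le2^b$ and $\|y\|_2\le2^b$. We write $N(p,b)$ for the largest number of segments among such problems with $p$ variables, any number of observations, and $X$ of full column rank.*

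For instance, data with $b_0$-bit entries have size at most $b_0+\frac12\log(np)$.

## 3. Worst-Case Complexity at Finite Precision

For a regular problem, let $k_J$ be the number of patterns on the path whose support is $J$. The number of segments is at most $\sum_Jk_J$. Our first lemma bounds $k_J$ while disregarding the $m$ smallest singular values of $X_J$.

**Lemma 3 (Patterns with a Given Support).** *Let $X_J$ have $q\ge1$ independent columns and singular values $\sigma_1\le\dots\le\sigma_q$. For every integer $0\le m<q$,*
$$k_J\le2q\,\frac{\sigma_q}{\sigma_{m+1}}\sum_{i=0}^{m+1}\binom{2q}{i}.$$

*Proof.* Let $H=(X_J^\top X_J)^{-1}$ and $\beta=HX_J^\top y$. Lowering the $m$ largest eigenvalues of $H$ to $\sigma_{m+1}^{-2}$ gives a decomposition $H=H_0+H_1$ with
$$\sigma_q^{-2}I\preceq H_0\preceq\sigma_{m+1}^{-2}I,\qquad H_1\succeq0,\qquad\operatorname{rank}H_1\le m.$$
For each pattern with support $J$, choose a value $\lambda=1/t$ at which it occurs, and let $s\in\{\pm1\}^q$ be its restriction to $J$. By (2), the vector $u=t\beta-Hs$ has sign $s$. Put
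$$z=t\beta-H_1s=u+H_0s,\qquad\Lambda=\sqrt q\,\sigma_{m+1}^{-2}.$$
Since $\|H_0s\|_\infty\le\Lambda$, we have
$$s_i=\operatorname{sign}(z_i)\quad\text{whenever }|z_i|>\Lambda.\tag{3}$$
The *type* of the pattern records which of the $2q$ affine functions $\pm z_i-\Lambda$ are positive.

**Number of types.** All the vectors $z$ lie in one subspace of dimension at most $m+1$. On it, any $m+2$ affine functions $f_i$ satisfy a nontrivial relation $\sum_i\gamma_if_i\equiv c$. Up to a global sign, we may assume that $c<0$, or that $c=0$ and some $\gamma_i>0$. No point then satisfies $\{i:f_i>0\}=\{i:\gamma_i>0\}$.

The types thus form a family of subsets of a $2q$-element set that shatters no $m+2$ elements. By the Sauer–Shelah lemma (Sauer, 1972), such a family has at most $\sum_{i\le m+1}\binom{2q}i$ members.

**Number of patterns of one type.** Take $M\ge2$ patterns of the same type, ordered by increasing $t$. Write $\Delta$ for the difference between two consecutive ones, and $\delta$ for the difference between the last and the first. Since $s=\operatorname{sign}(u)$, we have $\Delta u^\top\Delta s\ge0$. Together with $\|\Delta s\|_2\ge2$, this gives
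$$\Delta t\cdot\beta^\top\Delta s\ \ge\ \Delta s^\top H\Delta s\ \ge\ \|H_1^{1/2}\Delta s\|_2^2+4/\sigma_q^2.$$
Both factors on the left are positive. The Cauchy–Schwarz inequality, followed by the triangle inequality in $\mathbb R^{q+1}$, yields
$$\delta t\cdot\beta^\top\delta s\ \ge\ \Big(\sum\sqrt{\Delta t\cdot\beta^\top\Delta s}\Big)^2\ \ge\ \|H_1^{1/2}\delta s\|_2^2+4(M-1)^2/\sigma_q^2.$$
Hence $\delta z^\top\delta s\ge4(M-1)^2/\sigma_q^2$.

If $\delta s_i\ne0$, then (3) and the equality of types force $|z_i|\le\Lambda$ at both ends. So $\delta z^\top\delta s\le4q\Lambda$, and $M\le1+q^{3/4}\sigma_q/\sigma_{m+1}\le2q\,\sigma_q/\sigma_{m+1}$. ∎

Taking $m=0$ shows that a real design of condition number $\kappa$ has at most $6p^2\kappa\,2^p$ segments.

We now use integrality. Until the end of Proposition 1, $X$ is an integer matrix with $p\ge2$ columns and $\|X\|_F\le2^b$, where $b\ge\log p$. Set $B=8\cdot4^b\ge8p$. For a set $U$ of independent columns, the matrix $A_U=X_U^\top X_U/B$ has eigenvalues $0<a_1\le a_2\le\dots\le1$. We measure its ill-conditioning beyond level $\ell\ge0$ by
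$$\Psi_\ell(U)=\sum_j\max\big(\log_B(1/a_j)-\ell,\,0\big).$$
Because $\det(X_U^\top X_U)$ is a positive integer,
$$\det A_U\ge B^{-|U|},\qquad\text{that is,}\qquad\Psi_0(U)\le|U|.\tag{4}$$
Call $i\in U$ *$\ell$-redundant* if $(A_U^{-1})_{ii}\ge B^\ell$. For large $\ell$, this says that $x^i$ is very close to the span of the other columns of $U$.

**Lemma 4 (Redundant Columns).** *Let $\ell,h\ge0$.*

*(i) Removing an element of $U$ never increases $\Psi_\ell(U)$. Removing an $(\ell+h)$-redundant element decreases it by at least $h$.*

*(ii) At least $\Psi_{\ell+1}(U)$ elements of $U$ are $\ell$-redundant.*

*Proof.* (i) Let $\tau_j=\log_B(1/a_j)$, and let $\tau'_j$ be the corresponding numbers for $U\setminus\{i\}$. Cauchy interlacing gives $\tau_j\ge\tau_j'\ge\tau_{j+1}$. This proves monotonicity, and also
$$\sum_j\min(\tau_j,\ell)-\sum_j\min(\tau_j',\ell)\le\ell.$$
By Cramer's rule, $\sum_j\tau_j-\sum_j\tau_j'=\log_B(A_U^{-1})_{ii}$. Subtracting, we see that $\Psi_\ell$ decreases by at least $\log_B(A_U^{-1})_{ii}-\ell$.

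(ii) Let $I$ be the set of $\ell$-redundant elements. Fix $j$ with $a_j<B^{-\ell-1}$, and a unit vector $v$ in the span of the first $j$ eigenvectors of $A_U$. For $i\in U\setminus I$, the Cauchy–Schwarz inequality gives $v_i^2\le(A_U^{-1})_{ii}\,v^\top A_Uv\le B^\ell a_j$. Hence $\|v_{U\setminus I}\|_2^2\le pB^\ell a_j\le1/8$. Since $\|A_U\|\le1$,
$$v_I^\top A_Iv_I\le\big(\sqrt{a_j}+\|v_{U\setminus I}\|_2\big)^2\le4pB^\ell a_j\le B^{\ell+1}a_j\|v_I\|_2^2.$$
The map $v\mapsto v_I$ is injective on this span. By the Courant–Fischer theorem, the $j$-th smallest eigenvalue of $A_I$ is therefore at most $B^{\ell+1}a_j$. This holds for every such $j$, and the remaining eigenvalues of $A_I$ are at most $1$. Thus $\det A_I\le B^{-\Psi_{\ell+1}(U)}$, and (4) applied to $I$ gives the claim. ∎

Severe ill-conditioning is thus spread over many columns, and deleting columns at random should remove it. The next lemma confirms this. It is in the spirit of random sampling results for graph cuts (Karger, 1999), and its last step is the differentiation formula of percolation theory (Russo, 1981).

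**Lemma 5 (Conditioning of a Random Support).** *Assume that $X$ has full column rank. Let $K\ge1$ be an integer, let $L=K(8K+1)$, and let $J$ be a uniformly random subset of $\{1,\dots,p\}$. Then*
$$\mathbb P\big(\Psi_L(J)>t\big)\le2^{-t/8}\qquad\text{for all }t\ge p2^{-K}.$$

*Proof.* Put $h=8K$ and $\psi_j=\Psi_{j(h+1)}$, so that $\psi_0\ge\dots\ge\psi_K=\Psi_L$. Define
$$\Phi(U)=\min_{0\le j\le K}2^j\psi_j(U),\qquad\phi(U)=\begin{cases}(\Phi(U)/t)^{t/h}&\text{if }\psi_K(U)>t,\\0&\text{otherwise.}\end{cases}$$
The function $\phi$ is nondecreasing under inclusion, and $\phi\ge1$ when $\psi_K>t$. By (4), $\phi\le(p/t)^{t/h}\le2^{t/8}$. We claim that for every $U$,
$$\sum_{i\in U}\big(\phi(U)-\phi(U\setminus\{i\})\big)\ge\frac t4\,\phi(U).\tag{5}$$

We may assume $\psi_K(U)>t$. Then $\psi_0(U)\le p<2^K\psi_K(U)$, so the minimum defining $\Phi(U)$ is attained at some $j<K$. Write $\psi=\psi_j(U)>t$. Minimality gives $\psi_{j+1}(U)\ge\psi/2$. By Lemma 4, at least $\psi/2$ elements are $(j(h+1)+h)$-redundant, and removing any one of them decreases $\psi_j$ by at least $h$. For such an element $i$,
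$$\frac{\phi(U\setminus\{i\})}{\phi(U)}\le\Big(1-\frac h\psi\Big)^{t/h}\le e^{-t/\psi}\le1-\frac t{2\psi}.$$
Summing over these elements proves (5).

Let $F(\rho)=\mathbb E\,\phi(U)$, where $U$ contains each index independently with probability $\rho$. Differentiation shows that $\rho F'(\rho)$ is the expectation of the left side of (5). Hence $\rho^{-t/4}F(\rho)$ is nondecreasing, and
$$\mathbb P(\Psi_L(J)>t)\le F(1/2)\le2^{-t/4}F(1)\le2^{-t/8}.\qquad∎$$

**Proposition 1 (Upper Bound for Integer Designs).** *Let $X$ be an integer matrix with $\|X\|_F\le2^b$, where $\log p\le b\le p$, and let $y$ be any real vector.*

*(i) If the problem is regular, its path has at most $2^{p+O(\sqrt{pb\log(2p/b)})}$ segments.*

*(ii) If $X$ has full column rank, its path has at most $2^{p+O(b\log^2(2p/b))}$ segments.*

*Proof.* Let $K=\lceil\log(2p/b)\rceil$, so that $2p2^{-K}\le b$ and $K=O(b)$. Consider a nonempty support $J$ on the path and a level $\ell\ge1$. Let $m$ be the number of eigenvalues of $A_J$ below $B^{-\ell}$. The diagonal entries of $A_J$ are at least $1/B$, so $m<|J|$. In Lemma 3 we then have $\sigma_q/\sigma_{m+1}\le B^{\ell/2}$ and
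$$\sum_{i\le m+1}\binom{2q}i\le2^{K(m+1)}(1+2^{-K})^{2p}\le2^{K(m+1)}e^b.$$
Consequently
$$k_J\le2p\,e^bB^{\ell/2}2^{K(m+1)}=2^{O(b\ell)+Km}.\tag{6}$$

For (i), take $\ell=\sqrt{pK/b}$. By (4), $m\le p/\ell$, so $k_J\le2^{O(\sqrt{pbK})}$. There are at most $2^p$ supports.

For (ii), take $\ell=L+16K=O(K^2)$, with $L$ as in Lemma 5. Each of the $m$ small eigenvalues contributes at least $16K$ to $\Psi_L(J)$, so $Km\le\Psi_L(J)/16$. Summing (6) over $J$ gives
$$\sum_Jk_J\le2^{p+O(bK^2)}\;\mathbb E\,2^{\Psi_L(J)/16},$$
where $J$ is uniformly random. By Lemma 5, the expectation is at most
$$2^{b/16}+\int_b^\infty\frac{\ln2}{16}\,2^{t/16}\,2^{-t/8}\,dt\le2^{b/16}+1.\qquad∎$$

We turn to lower bounds. The first step is a problem with polynomially bounded entries whose path visits half of all supports.

**Proposition 2 (A Long Path with Small Integers).** *For $d\ge0$, let $T$ be the $d\times d$ upper triangular matrix with $T_{ii}=3$ and $T_{ji}=8(i-j)+4$ for $j<i$. Define*
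$$X=\begin{bmatrix}-\mathbf 1&T-\mathbf 1\mathbf 1^\top\\1&\mathbf 1^\top\end{bmatrix},\qquad y=\big(-8,-16,\dots,-8d,\ 200(d+1)^3\big)^\top,$$
*with columns indexed by $0,\dots,d$. Then $X$ is invertible. For every $S\subseteq\{1,\dots,d\}$, there is a value $\lambda\ge1$ at which the solution is strict and nonnegative, with support $\{0\}\cup S$.*

*Proof.* Subtracting column $0$ from the others leaves $T$ above a row of zeros, so $X$ is invertible.

**Choice of the weights.** Set $a_0=1$ and $r_0=c_0=0$. Given $a_1,\dots,a_i\ge0$, define
$$r_i=a_i-\sum_{j=0}^{i-1}\big(8(i-j)-4\big)a_j,\qquad c_i=\sum_{j=1}^iT_{ji}r_j.$$
We choose the $a_i$ successively so that $a_i>0=c_i$ for $i\in S$, and $a_i=0>c_i$ for $i\notin S$. The definition of $T$ gives
$$c_i=c_{i-1}+3r_i+r_{i-1}+8\sum_{j<i}r_j.$$
We have $c_{i-1}\le0$ by induction. Moreover, $r_j\le a_j$ for $j<i$, and $r_i\le a_i-4\sum_{j<i}a_j$. Therefore
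$$c_i-3a_i\le(-12+9)\sum_{j=0}^{i-1}a_j<0.$$
The number $E_i=3a_i-c_i$ is thus positive, and it depends only on $a_0,\dots,a_{i-1}$. We take $a_i=E_i/3$ if $i\in S$, and $a_i=0$ otherwise.

**Optimality.** Let
$$\Sigma=\sum_{i=0}^da_i,\qquad W=\frac1\Sigma\sum_{i=0}^d(8i+4)a_i\in[4,8d+4].$$
Put $w_i=a_i/\Sigma$ for $i\ge1$, and $w_0=W-\sum_{i\ge1}w_i>0$. For $j\le d$, the $j$-th entry of $y-Xw$ is
$$W-8j-\sum_{i\ge j}T_{ji}w_i=r_j/\Sigma.$$
The left side shows that $|r_j|/\Sigma\le16d$, whence $|c_i|/\Sigma\le128d^3$. Define $\lambda$ as the correlation of variable $0$:
$$\lambda=200(d+1)^3-W-\sum_{j=1}^dr_j/\Sigma\ >\ 128d^3+1.$$
The correlation of variable $i\ge1$ is $\lambda+c_i/\Sigma$. It equals $\lambda$ for $i\in S$ and lies in $(0,\lambda)$ otherwise. Lemma 1 concludes the proof. ∎

The second step converts additional precision into additional segments. The extension below is the adversarial construction of Mairal and Yu (2012, Proposition 2). We add a choice of parameters under which it costs a constant number of bits.

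Say that a problem is *$(k,\lambda_0)$-rich* if $X$ is square and invertible and there are $k$ patterns, including zero, with two properties. Each is the pattern of a strict solution at some $\lambda\ge\lambda_0$, and no two nonzero ones are opposite.

**Proposition 3 (Adversarial Step at Constant Cost).** *Let $(X,y)$ be $(k,\lambda_0)$-rich with $\lambda_0>0$. Let $h\ge\|y\|_2$ be positive, and set $\alpha=\lambda_0/(4h^2)$. Then the problem*
$$\tilde X=\begin{bmatrix}X&2\alpha y\\0&\alpha h\end{bmatrix},\qquad\tilde y=\begin{bmatrix}y\\h\end{bmatrix}$$
*is $(3k-1,\lambda_0/16)$-rich.*

*Proof.* Let $w$ be a strict solution at $\lambda\ge\lambda_0$, with pattern $\eta$ and residual $r=y-Xw$. Comparing its objective value with that of $0$ gives $\|r\|_2\le\|y\|_2$. Lemma 1 gives $y^\top r=\|r\|_2^2+\lambda\|w\|_1\ge0$. Hence $\gamma=2\alpha y^\top r$ lies in $[0,\lambda_0/2]$.

At $(w,0)$, the new variable has correlation $\gamma+\lambda_0/4\in(0,\lambda)$. So $(w,0)$ is a strict solution at $\lambda$.

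Next, for $\epsilon=\pm1$, set
$$\tau=\frac{\epsilon\lambda_0/8}{\lambda-\epsilon(\gamma+\lambda_0/8)},\qquad\tilde w=\Big(\tau w,\frac{1-\tau}{2\alpha}\Big),\qquad\tilde\lambda=|\tau|\lambda.$$
The denominator of $\tau$ lies in $[3\lambda_0/8,2\lambda]$. Thus $\tau$ has sign $\epsilon$, $|\tau|\le1/3$ and $\tilde\lambda\ge\lambda_0/16$. The residual at $\tilde w$ is $(\tau r,\ h(1+\tau)/2)$. The old correlations are multiplied by $\tau$, and the new one is
$$\tau(\gamma+\lambda_0/8)+\lambda_0/8=\tilde\lambda.$$
So $\tilde w$ is a strict solution at $\tilde\lambda$, with pattern $(\epsilon\eta,1)$.

We obtain $k$ patterns $(\eta,0)$ and $2k-1$ patterns $(\pm\eta,1)$. No two nonzero ones are opposite, and $\tilde X$ is invertible. ∎

The three propositions combine into our main result.

**Theorem 1 (Worst-Case Complexity at Finite Precision).** *There is an absolute constant $C$ such that the following holds for all $p\ge2$. If $C\log p\le b\le p$, then*
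$$2^{\,p+b/11}\le N(p,b)\le2^{\,p+Cb\log^2(2p/b)}.$$
*If $b\ge6p+C\log p$, then $N(p,b)=(3^p+1)/2$. In particular, for $b=b(p)\ge C\log p$, we have $N(p,b)=2^{p+o(p)}$ if and only if $b=o(p)$.*

*Proof.* The upper bounds come from Proposition 1 and Lemma 2.

For the lower bounds, fix $0\le m\le p-1$ and let $d=p-m-1$. Counting the zero pattern, the problem of Proposition 2 is $(2^d+1,1)$-rich. Let $h_0=\lceil\|y\|_2\rceil=O(p^3)$. Apply Proposition 3 for $j=0,\dots,m-1$, with
$$\lambda_0=16^{-j},\qquad h=2^jh_0,\qquad\alpha=\frac1{4h_0^2\,64^j}.$$
These choices are admissible because $\|\tilde y\|_2\le2h$ at each step.

The response stays integer, and the new entries of the design are at most $1$ in absolute value. Multiplying the final design by $4h_0^2\,64^m$ makes it integer. The resulting problem has size at most $6m+C_0\log p$, for an absolute constant $C_0$. Solving the recursion $k\mapsto3k-1$ and using Lemma 2, we get
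$$N(p,\ 6m+C_0\log p)\ \ge\ 3^m\Big(2^{p-m-1}+\frac12\Big)+\frac12.\tag{7}$$

For $m=p-1$, the right side is $(3^p+1)/2$. For $C\log p\le b\le p$, take $m=\lfloor(b-C_0\log p)/6\rfloor$. Then (7) gives $\log N(p,b)\ge p-1+m\log(3/2)$. Since $\frac16\log(3/2)>\frac1{11}$, this is at least $p+b/11$ when $C$ is large enough.

The last assertion follows because $N(p,b)$ is nondecreasing in $b$ and $x\log^2(2/x)\to0$ as $x\to0$. ∎

Two remarks clarify the scope of the theorem.

- The upper bound puts no restriction on $y$. Only the precision of the design matters.
- By Proposition 1(i), the bound $2^{p+o(p)}$ for $b=o(p)$ holds for all regular problems, including those with $n<p$.

## 4. Binary Data

We now show that the base $2$ persists when all entries are $\pm1$. The construction iterates a tent map, a device familiar from the cubes of Klee and Minty (1972) and from rectifier networks (Telgarsky, 2016). Most variables fold a two-dimensional state. At regular intervals, two variables copy this state, which keeps the precision bounded.

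Fix $d\ge3$ and a period $g\ge3$. We define linear forms $\mu_j,\xi_j,P_j$ in variables $v_1,\dots,v_d$. Start with $P_1=P_2=0$ and $(\mu_2,\xi_2)=(v_1,v_2)$. For $3\le j\le d$, use the following rules.

| index $j$ | $P_j$ | $\mu_j$ | $\xi_j$ |
|---|---|---|---|
| $\mu$-copy: $j\equiv1\pmod g$ | $\mu_{j-1}$ | $v_j$ | $\xi_{j-1}$ |
| $\xi$-copy: $j\equiv2\pmod g$ | $\xi_{j-1}$ | $\mu_{j-1}$ | $v_j$ |
| fold: all other $j$ | $\xi_{j-1}-2\mu_{j-1}$ | $\mu_{j-1}$ | $4\xi_{j-1}-4\mu_{j-1}-8v_j$ |

Write $P_j=\sum_{i<j}P_{ji}v_i$, where the $P_{ji}$ are integers. By induction, the coefficient of $v_i$ is $0$ or $1$ in $\mu_j$, and at most $8^{j-i+1}$ in absolute value in $\xi_j$. Hence $|P_{ji}|\le10^{j-i}$. After a $\xi$-copy we have $(\mu_j,\xi_j)=(v_{j-1},v_j)$, so $P_{ji}=0$ when $j-i>g+1$.

Let $\Gamma$ be the symmetric matrix with unit diagonal and $\Gamma_{ij}=-P_{ji}100^{-(j-i)}$ for $i<j$. If $w_j=100^{-j}v_j$ for all $j$, then
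$$(\Gamma w)_j=100^{-j}(v_j-P_j-e_j),\qquad e_j=\sum_{i>j}P_{ij}10^{-4(i-j)}v_i.\tag{8}$$

**Lemma 6 (Prescribing the Inactive Folds).** *For every set $S$ of folds, there is $w\in\mathbb R^d$ such that:*

- *$0\le w_j\le50^{-j}$ for all $j$, and $w_j=0$ exactly when $j\in S$;*
- *$0<(\Gamma w)_1<0.02$ and $(\Gamma w)_2=10^{-4}$;*
- *for $j\ge3$, we have $(\Gamma w)_j=0$ if $j\notin S$, and $0<(\Gamma w)_j\le50^{-j}$ if $j\in S$.*

*Proof.* We choose numerical values backwards, starting from $(\mu_d,\xi_d)=(1,2)$. On reaching index $j$, we maintain
$$0<\mu_j\le\xi_j\le3\mu_j,\qquad0\le v_i\le3\mu_i\ \text{ and }\ \mu_i\le2\mu_{i-1}\ \text{ for all }i>j.\tag{9}$$
The number $e_j$ is then already determined, and
$$|e_j|\le3\mu_j\sum_{h\ge1}(20\cdot10^{-4})^h\le\mu_j/100.$$
For $j\ge3$, put $u=\mu_j-\xi_j/4\in[\mu_j/4,3\mu_j/4]$ and make the following choices.

| index $j$ | $v_j$ | $\mu_{j-1}$ | $\xi_{j-1}$ |
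|---|---|---|---|
| $\mu$-copy | $\mu_j$ | $\mu_j-e_j$ | $\xi_j$ |
| $\xi$-copy | $\xi_j$ | $\mu_j$ | $\xi_j-e_j$ |
| fold in $S$ | $0$ | $\mu_j$ | $2\mu_j-u$ |
| fold not in $S$ | $u-e_j$ | $\mu_j$ | $2\mu_j+u-2e_j$ |

Substitution shows that each row satisfies the defining rules for $(\mu_j,\xi_j)$. For $j\in S$, we get $v_j-P_j-e_j=u-e_j\in(0,\mu_j)$. In the other cases, $v_j>0$ and $v_j-P_j-e_j=0$.

A fold leaves the ratio $\xi_{j-1}/\mu_{j-1}$ in $[1.23,2.77]$. A copy changes this ratio by at most $0.04$, and at most two copies occur in a row. So the ratio stays in $[1,3]$. The other conditions in (9) are immediate.

Finally, set $v_1=\mu_1=\mu_2$ and $v_2=\xi_2$. The linear forms evaluated at $v$ now agree with the chosen values, and the estimate above gives $|e_1|,|e_2|\le\mu_2/100$. All relations are homogeneous, so we may rescale to have $v_2-e_2=1$. Then $\mu_2\le1/0.99$, which gives $0<v_1-e_1<2$ and $v_j,\mu_j\le2^j$ for all $j$. The lemma follows from (8). ∎

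It remains to realize $\Gamma$ with binary columns.

**Proposition 4 (A Long Path with Binary Data).** *For $p\ge5$ and $g\ge3$, there are $X$ and $y$ with entries $\pm1$, $p$ independent columns and at most $4\cdot100^{g+1}p$ rows, whose path has at least $2^{p-2p/g-4}$ segments.*

*Proof.* Let $d=p-2$ and $Q=100^{g+1}$. Extend $\Gamma$ to a symmetric matrix $\hat\Gamma$ indexed by $0,\dots,d$, whose row $0$ is $(1,\ 0.04,\ 10^{-4},\ 0,\dots,0)$. Its entries are multiples of $1/Q$. They satisfy $|\hat\Gamma_{ij}|\le10^{-|i-j|}$ and vanish when $|i-j|>g+1$.

**Realizing the Gram matrix.** Take a Sylvester–Hadamard matrix of order $R$, with $p\le R<2p$, and keep $d+1$ of its nonconstant columns, indexed by $0,\dots,d$. They are orthogonal, have entries $\pm1$, and each sums to zero. Stack $Q$ copies of this block.

For each $1\le h\le g+1$ and each $\epsilon\in\{0,1\}$, reserve a separate group of $Q10^{-h}$ blocks. This uses fewer than $2Q/9$ blocks. Assign the pair $(i,i+h)$ to the group $(h,\lfloor i/h\rfloor\bmod2)$. In $Q|\hat\Gamma_{i,i+h}|$ blocks of that group, replace column $i+h$ by $\operatorname{sign}(\hat\Gamma_{i,i+h})$ times column $i$.

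The pairs assigned to one group are disjoint. The resulting columns $z^0,\dots,z^d\in\{\pm1\}^\nu$, where $\nu=QR$, therefore have Gram matrix $\nu\hat\Gamma$, and each still sums to zero.

**The Lasso problem.** With $\mathbf 1\in\mathbb R^\nu$, define
$$X=\begin{bmatrix}\mathbf 1&\mathbf 1&-\mathbf 1&\mathbf 1&\cdots&\mathbf 1\\\mathbf 1&-\mathbf 1&z^1&z^2&\cdots&z^d\end{bmatrix},\qquad y=\begin{bmatrix}\mathbf 1\\z^0\end{bmatrix}.$$
Since $\Gamma$ is strictly diagonally dominant, $z^1,\dots,z^d$ are independent. They are also orthogonal to $\mathbf 1$, so $X$ has full column rank.

Given a set $S$ of folds, take $w$ from Lemma 6 and set
$$\theta=\frac{0.04-(\Gamma w)_1}2\in(0.01,0.02),\qquad\omega=\frac12\Big(1-\theta+w_1-\sum_{j\ge2}w_j\Big)>0.$$
At the vector $(\omega,\omega,w)$, the upper half of the residual is $\theta\mathbf 1$ and the lower half is $z^0-\sum_jw_jz^j$. Divided by $\nu$, the correlations are as follows.

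- The first two columns give $\theta$.
- The column containing $z^1$ gives $-\theta+0.04-(\Gamma w)_1=\theta$.
- The column containing $z^j$, for $j\ge2$, gives $\theta+\hat\Gamma_{0j}-(\Gamma w)_j$. This equals $\theta$ if $j\notin S$, and lies in $(0,\theta)$ if $j\in S$.

So $(\omega,\omega,w)$ is a strict solution at $\lambda=\nu\theta$. Different sets $S$ give different patterns, and there are at least $d-2\lceil d/g\rceil\ge p-2p/g-4$ folds. Lemma 2 concludes the proof. ∎

**Theorem 2 (Worst-Case Complexity for Binary Data).** *Let $N_\pm(n,p)$ be the largest number of segments among problems with entries $\pm1$, $p$ independent columns and at most $n$ rows. There is an absolute constant $C$ such that, for $Cp\le n\le2^p$,*
$$p-\frac{Cp}{\log(n/p)}\ \le\ \log N_\pm(n,p)\ \le\ p+C\log n\cdot\log^2\frac{2p}{\log n}.$$
*In particular, $N_\pm(n,p)=2^{p+o(p)}$ whenever $n/p\to\infty$ and $\log n=o(p)$.*

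*Proof.* Since $\|X\|_F\le\sqrt{np}\le n$, the upper bound is Proposition 1(ii) with $b=\log n$. For the lower bound, apply Proposition 4 with the largest $g$ such that $4\cdot100^{g+1}p\le n$. When $C$ is large enough, we have $p\ge5$, $g\ge3$ and $g=\Omega(\log(n/p))$. The additive constant $4$ is absorbed because $\log(n/p)\le p$. ∎

## 5. Conclusion

The exponential rate of the worst-case Lasso path depends on the precision of the design. Its base is $2$ for integer data of any size from a constant multiple of $\log p$ up to $o(p)$, and already for binary data with slightly more than linearly many observations. A size linear in $p$ is both necessary and sufficient for the value $(3^p+1)/2$ of Mairal and Yu.

Two questions about the second-order term remain open. We do not know whether the factor $\log^2(2p/b)$ in Theorem 1 can be removed, or whether the sharper bound of Proposition 1(ii) holds without full column rank.
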